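# Stein Self-Repulsive Dynamics: A Sharp Threshold for Convergence Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the Stein self-repulsive Langevin dynamics of Ye, Ren and Liu can be repelled from its past while remaining consistent at all times. The answer is the universal constant $\alpha_*=4.6033\ldots$, the reciprocal of $-\min_\omega(\sin\omega)/\omega$. For repulsion strength $\alpha\le\alpha_*$ and any smooth dissipative potential, convex or not, the $k$-th iterate has total variation error $O(e^{-\lambda k\eta}+\varepsilon_\eta+1/M)$ for all $k$. Here $M$ is the number of past samples in the force, $\eta$ is the step size, and $\varepsilon_\eta$ is the bias of ordinary Langevin dynamics. For every $\alpha>\alpha_*$, convergence can fail for a Gaussian target, even when the chain starts at the target. Tapering the weights of the past samples linearly gives the same error bound for every $\alpha$.

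## 1 Introduction

Gradient-based Markov chains are a standard way to sample from a density known only up to a constant. Their moves are local, so they revisit the same regions many times. A natural remedy is to push the chain away from its own history, but such a force may change the distribution being sampled.

Ye, Ren and Liu [1] proposed taking this force from Stein variational gradient descent (SVGD) [2], evaluated on $M$ thinned past samples. By Stein's identity, the force vanishes when those samples represent the target exactly. Their main result [1, Corollary 4.1] states that the resulting self-repulsive Langevin dynamics (SRLD) converges to the target in bounded Lipschitz distance.

That result requires a strongly convex potential and a repulsion that is weak relative to the convexity. It assumes a regularity property of the trajectory and the existence of a limit for the mean-field dynamics. It covers a bounded number of memory windows, needs a step size exponentially small in the running time, and gives no rate of convergence to the target. To our knowledge, it is still the strongest guarantee for this algorithm.

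In this work, we remove these restrictions up to the explicit strength $\alpha_*$, which does not depend on the target, the dimension, the bandwidth or the thinning. The memory contributes an error $O(1/M)$, uniformly in time. We also show that $\alpha_*$ is optimal. Above it, thinning can create a resonance that makes the chain inaccurate after about $\log M$ windows. Finally, we compute the threshold for every nonincreasing weighting of the past, and find that it is infinite for a linear taper.

## 2 Background: Langevin Dynamics and the Stein Force

**Langevin Dynamics.** The target is $\rho^*\propto e^{-V}$ on $\mathbb R^d$. The discretized Langevin chain is
$$\theta_{k+1}=\theta_k-\eta\nabla V(\theta_k)+\sqrt{2\eta}\,e_k,$$
with independent $e_k\sim\mathcal N(0,I)$. Let $\rho^\eta$ be its invariant law. We measure errors by
$$\|\mu\|_W=\int W\,d|\mu|,\qquad W(x)=1+|x|.$$
This norm dominates the total variation, Wasserstein-1 and bounded Lipschitz ($\mathbb D_{\rm BL}$) distances. The bias of the Langevin chain is
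$$\varepsilon_\eta=\|\rho^\eta-\rho^*\|_W .$$
Under our assumptions $\varepsilon_\eta=O(\sqrt\eta)$, and $\varepsilon_\eta=O(\eta)$ if $\nabla^2V$ is also Lipschitz (Lemma A.3).

**Stein Force.** For a kernel $K$, let $H$ be its reproducing kernel Hilbert space of $\mathbb R^d$-valued functions. Define
$$\xi(y)=-K(y,\cdot)\nabla V(y)+\nabla_yK(y,\cdot)\in H .$$
The SVGD velocity field of a distribution $\rho$ is $\xi(\rho)=\int\xi\,d\rho$, and its norm is the kernel Stein discrepancy. Stein's identity reads $\xi(\rho^*)=0$.

## 3 Self-Repulsive Langevin Dynamics

Fix a strength $\alpha\ge0$ and a thinning time $c>0$, and let $n=c/\eta$ be an integer. SRLD [1, Eq. (3)] is
$$\theta_{k+1}=\theta_k+\eta\big[-\nabla V(\theta_k)+\alpha u_k(\theta_k)\big]+\sqrt{2\eta}\,e_k,\qquad
u_k=\begin{cases}0,&k<Mn,\\ \sum_{j=1}^Mw_j\,\xi(\theta_{k-jn}),&k\ge Mn,\end{cases}\tag{1}$$
with $w_j=1/M$. We write $\rho_k$ for the law of $\theta_k$.

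**Remark.** Langevin noise has also been added to $N$ parallel SVGD particles [4, 5]. For that system in continuous time, Banerjee and Kim [6] bound the total variation error of a particle by $O(e^{-\lambda t}+N^{-1/2})$. They assume a log-Sobolev inequality and allow any interaction strength. Their entropy argument uses the fact that the force is computed from the current particles. In (1) the force is delayed, and Theorem 4.4 shows that the corresponding statement is false.

**Remark.** Self-repellent random walks [7] and Score-Repellent Monte Carlo [8] average over the whole history with decreasing gains. So do classical self-interacting diffusions [9], while [10] treats exponentially fading memory. These results do not cover a thinned sliding window.

**An Illustrative Example.** The following calculation is only motivation. Take $V(x)=x^2/2$, replace a wide kernel by the constant $1$, and pass to continuous time. The mean then solves
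$$\dot x(t)=-x(t)-\frac\alpha M\sum_{j=1}^Mx(t-jc).$$
An oscillation of frequency $\Omega=2\pi/c$ has the same phase at all $M$ stored times, so it is not averaged out. Substituting $x(t)=e^{i\Omega t+\zeta t/(Mc)}$ and letting $M\to\infty$ gives
$$1+i\Omega+\alpha\,\frac{1-e^{-\zeta}}{\zeta}=0 .$$
A root can reach the imaginary axis at $\zeta=i\omega$ only if $1+\alpha(\sin\omega)/\omega=0$. This first becomes possible at
$$\alpha_*=\Big(-\min_{\omega>0}\frac{\sin\omega}{\omega}\Big)^{-1}=4.6033\ldots$$

## 4 Theoretical Analysis of Self-Repulsive Langevin Dynamics

We work directly with the chain (1). The upper bound has three steps.

1. We freeze the memory, which gives a periodically forced Markov chain. Entropy dissipation bounds its response to the force.
2. We show that the true force solves a convolution equation driven by this response, up to an error of size $M^{-1/2}$ and mean $O(1/M)$.
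3. We control that equation in the frequency domain, first for the force and then for its mean.

The first step uses the Stein dissipation formula [3] and the interpolation argument of [11]. The second is the Poisson equation method of stochastic approximation [12]. The third is a form of the circle criterion of control theory [13, 14]. The lower bound combines a change of measure with a bootstrap from linear to nonlinear instability, in the spirit of [15].

**Notations.** Constants $C,\lambda,\eta_0>0$ may depend on $V,d,K,c,\alpha$ and the eighth moment of $\rho_0$. They never depend on $M,\eta,k$ or the force. Throughout, $\eta=c/n\le\eta_0$.

### 4.1 The Frozen Dynamics

Let $\mathbb H=H^n$, with $\|u\|^2=\frac1n\sum_{i=0}^{n-1}\|u_i\|^2$ and closed unit ball $\mathbb B$. Let $\mathcal C$ be the convex hull of $\{0\}\cup\xi(\mathbb R^d)$. The set of admissible forces is the convex set
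$$\mathcal U=\mathcal C^n+\mathbb B .$$
For $u\in\mathcal U$, the *frozen chain* is (1) with $u_k=u_{k\bmod n}$. Its $n$-step kernel $P_u$ has a unique invariant law $\nu_u$ (Lemma A.3). The *response* to $u$ is
$$G(u)=\big(\mathbb E\,\xi(\theta_i)\big)_{0\le i<n}\in\mathbb H,\qquad\theta_0\sim\nu_u .$$

### 4.2 Assumptions

**Assumption 1 (RBF Kernel).** $K(x,y)=e^{-|x-y|^2/\sigma}$ for a fixed $\sigma>0$.

**Assumption 2 (Smooth Dissipative Potential).** For some $a,L>0$, the gradient $\nabla V$ is $L$-Lipschitz and $x\cdot\nabla V(x)\ge a|x|^2-L$.

**Assumption 3 (Initialization).** $\rho_0$ has a finite eighth moment.

**Remark.** The first two are Assumptions 4.1 and 4.2 of [1], and they allow multimodal targets. The third is needed only for the rates. All three are in force unless stated otherwise.

### 4.3 Main Theorems

The proofs are in Appendix A. We begin with the bound on the response.

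**Proposition 4.1 (Sector Bound).** For every $\alpha\ge0$ there is a constant $\vartheta\in(0,1)$ such that, for all $u\in\mathcal U$,
$$(1+\vartheta)\|G(u)\|^2+\alpha\langle u,G(u)\rangle\le C\sqrt\eta\,(\sqrt\eta+\|u\|).$$

The coefficient of $\|G(u)\|^2$ exceeds $1$ for every target. This is why the threshold is universal.

**Theorem 4.2 (Uniform-in-Time Convergence).** If $\alpha\le\alpha_*$, then for all $M\ge1$ and $k\ge0$,
$$\|\rho_k-\rho^*\|_W\le C\Big(e^{-\lambda k\eta}+\varepsilon_\eta+\frac1M\Big).$$

For arbitrary strength, we lose at most a constant factor per window.

**Theorem 4.3 (Arbitrary Strength).** For every $\alpha\ge0$ and all $M\ge1$, $k\ge0$,
$$\|\rho_k-\rho^*\|_W\le Ce^{-\lambda k\eta}+Ce^{Ck\eta/M}\Big(\varepsilon_\eta+\frac1M\Big).$$

Above $\alpha_*$, this exponential loss can occur.

**Theorem 4.4 (Failure Above the Threshold).** Let $\alpha>\alpha_*$, $d=1$, $V(x)=x^2/2$ and $\rho_0=\rho^*$. There is $c>0$ such that, for every sufficiently large fixed $\sigma$, there are $\delta_0,C,M_0>0$ with the following property. Whenever $M\ge M_0$ and $\eta\le M^{-1/2}$,
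$$\mathbb D_{\rm BL}[\rho_k,\rho^*]\ge\delta_0\quad\text{for some }k\text{ with }\ C^{-1}M\log M\le k\eta\le CM\log M .$$

**Corollary 4.5 (Convergence to the Target).** Fix $\alpha\ge0$. The following are equivalent.

1. $\alpha\le\alpha_*$.
2. For every $c$, every $\rho_0$, and all $K,V$ satisfying Assumptions 1 and 2, we have $\rho_k\to\rho^*$ in total variation as $M\to\infty$, $\eta\to0$ and $k\eta\to\infty$, at arbitrary relative speeds.

If $k\eta/M$ stays bounded, this convergence holds for every $\alpha$.

**Remark.** The last sentence already contains [1, Corollary 4.1], where $k\eta/(Mc)$ has a finite limit. With a Lipschitz Hessian, Theorem 4.2 gives accuracy $\epsilon$ with $M\asymp\eta^{-1}\asymp\epsilon^{-1}$, at every iteration after the first $O(\epsilon^{-1}\log\epsilon^{-1})$. Our constants are not explicit and may be very large in high dimension.

## 5 Extension to General Windows

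Let $h:[0,1]\to[0,\infty)$ be nonincreasing with $\int h=1$, and run (1) with $w_j=\int_{(j-1)/M}^{j/M}h$. Put
$$\hat h(\zeta)=\int_0^1h(s)e^{-\zeta s}ds,\qquad\beta=-\inf_{\omega\in\mathbb R}\operatorname{Re}\hat h(i\omega)\ge0 .$$

**Theorem 5.1 (General Windows).** Theorems 4.2–4.4 and Corollary 4.5 hold for these weights, with $\alpha_*$ replaced by $1/\beta\in(0,\infty]$. The constants may also depend on $h$.

The original algorithm has $h=1$. For $h(s)=2(1-s)$ we have $\operatorname{Re}\hat h(i\omega)=2(1-\cos\omega)/\omega^2\ge0$, so $\beta=0$. Hence the weights
$$w_j=\frac{2(M-j)+1}{M^2}$$
give the bound of Theorem 4.2 **for every $\alpha\ge0$**, at the same cost per iteration.

## 6 Conclusion

SRLD is consistent uniformly in time, for all smooth dissipative targets, bandwidths and thinning times, exactly when $\alpha\le4.6033\ldots$. A linear taper removes this restriction. The experiments in [1] use $\alpha=10$ with small $M$ and an adaptive bandwidth, a setting our theorems do not cover. We also leave open whether the rate $1/M$ is optimal, and how the chain behaves after the instability has developed.

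## References

1. M. Ye, T. Ren, Q. Liu. Stein self-repulsive dynamics: benefits from past samples. NeurIPS, 2020. arXiv:2002.09070.
2. Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.
3. Q. Liu. Stein variational gradient descent as gradient flow. NeurIPS, 2017.
4. J. Zhang, R. Zhang, L. Carin, C. Chen. Stochastic particle-optimization sampling and the non-asymptotic convergence theory. AISTATS, 2020.
5. V. Priser, P. Bianchi, A. Salim. Long-time asymptotics of noisy SVGD outside the population limit. Preprint, 2024.
6. S. Banerjee, D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.
7. V. Doshi, J. Hu, D. Y. Eun. Self-repellent random walks on general graphs. ICML, 2023.
8. J. Hu, L. Chen, G. Kim, J. Choi, B. Han, D. Y. Eun. Score-Repellent Monte Carlo. ICML, 2026. arXiv:2604.22948.
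9. M. Benaïm, M. Ledoux, O. Raimond. Self-interacting diffusions. Probab. Theory Related Fields 122, 2002.
10. K. Du, Z. Ren, F. Suciu, S. Wang. Self-interacting approximation to McKean–Vlasov long-time limit. arXiv:2311.11428, 2023.
11. S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
12. A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
13. G. Zames. On the input-output stability of time-varying nonlinear feedback systems, I and II. IEEE Trans. Automat. Control 11, 1966.
14. C. Desoer, M. Vidyasagar. *Feedback Systems: Input-Output Properties*. Academic Press, 1975.
15. Y. Guo, W. Strauss. Instability of periodic BGK equilibria. Comm. Pure Appl. Math. 48, 1995.
16. M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. Progr. Probab. 63, 2011.
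17. A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. J. R. Stat. Soc. B 79, 2017.
18. W. Mou, N. Flammarion, M. Wainwright, P. Bartlett. Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. Bernoulli 28, 2022. arXiv:1907.11331.

## Appendix A. Detailed Analysis

We treat a general window $h$ throughout, which proves Theorem 5.1 along with the results of Section 4.

### A.1 Additional Notation

With $w_0=w_{M+1}=0$, the weights satisfy
$$w_j\le C/M,\qquad\sum_j|w_{j+1}-w_j|\le C/M.\tag{2}$$
We write $(w*y)_m=\sum_{j=1}^{\min(m,M)}w_jy_{m-j}$ and $\hat w(\zeta)=\sum_jw_je^{-\zeta j/M}$.

Divide time into blocks of $n$ steps, and set
$$X_m=\theta_{mn},\qquad\Xi_m=(\xi(\theta_{mn+i}))_{0\le i<n},\qquad U_m=(u_{mn+i})_{0\le i<n}.$$
Let $\mathcal F_m$ be the history up to step $mn$. An *adapted forcing* is any sequence of $\mathcal F_m$-measurable forces $U_m\in\mathcal U$ used in (1). For SRLD, $U_m=\mathbf 1_{m\ge M}\hat U_m$, where $\hat U=w*\Xi$.

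We write $\mathbb E^u_x$ for expectation under the frozen chain started at $x$, and $b_i=-\nabla V+\alpha u_i$ for its drift. Its interpolation on $[i\eta,(i+1)\eta]$ is
$$\theta(t)=\theta_i+(t-i\eta)b_i(\theta_i)+\sqrt2(B_t-B_{i\eta}).$$
For a Hilbert-valued function $f$, put $|f|_W=\sup\|f\|/W$. A Hilbert-valued function $F(\theta_0,\dots,\theta_n)$ has *size* $\chi$ if $\mathbb E_x^u\|F\|^4\le\chi^4W(x)^4$ for all $x$ and all $u\in\mathcal U$.

Data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(S)\log(1/\mathbb P(S))-\log2$. Consequently,
$$\mathbb Q(S)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(S)\ge\tfrac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}.\tag{3}$$

### A.2 Moment Bound and Geometric Ergodicity

**Lemma A.1 (Stein Force).** For $v\in H$ and $x,y\in\mathbb R^d$:

(a) $|v(x)|\le\|v\|$, $\operatorname{Lip}(v)\le\sqrt{2/\sigma}\|v\|$, and $\langle v,\xi(y)\rangle=\nabla\cdot v(y)-v(y)\cdot\nabla V(y)$.

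(b) $\|\xi(y)\|\le CW(y)$ and $\|\xi(x)-\xi(y)\|\le CW(y)|x-y|$.

(c) $x\cdot\xi(y)(x)\le CW(x)$ and $|\xi(y)(x)|+|\nabla_x\xi(y)(x)|\le CW(x)$.

**Lemma A.2 (Moments).** Let $q=e^{-ac/8}$. For even $p\ge2$, $u\in\mathcal U$ and $i\le n$,
$$\mathbb E^u_x|\theta_i|^p\le C_pW(x)^p,\qquad\mathbb E_x^u|\theta_n|^p\le q^2|x|^p+C_p .$$
Hence $\sup_k\mathbb E|\theta_k|^p\le C_p(1+\mathbb E|\theta_0|^p)$ under any adapted forcing.

In particular, $\Xi_0$ has size $C$, and $f(\theta_i)$ has size $C|f|_W$.

**Lemma A.3 (Ergodicity).** Let $u\in\mathcal U$.

(a) If $c\le t\le2c$ and $\mathcal N(0,2tI)(S)\ge\frac12$, then $\mathbb P^u_x(\theta(t)\in S)\ge e^{-CW(x)^2}$.

(b) $P_u$ has a unique invariant law $\nu_u$. Each of its moments is bounded uniformly in $u$ and $\eta$. For a constant $\varrho\in(0,1)$,
$$\|P_u^j(x,\cdot)-\nu_u\|_W\le C\varrho^jW(x).$$

(c) $\nu_0=\rho^\eta$ and $\|G(0)\|\le C\varepsilon_\eta\le C'\sqrt\eta$. If $\nabla^2V$ is Lipschitz, then $\varepsilon_\eta\le C\eta$.

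By (b), the operators $Z_u=\sum_{j\ge0}(P_u^j-\nu_u)$ are uniformly bounded for the norm $|\cdot|_W$.

### A.3 Technical Lemmas

**Lemma A.4 (Response).** Let $u,v\in\mathcal U$.

(a) If $F$ has size $\chi$, there is a linear map $\Gamma_F(x)$ on $\mathbb H$, of norm at most $C\chi W(x)$, such that
$$\|\mathbb E_x^uF-\mathbb E_x^vF\|\le C\chi W(x)\|u-v\|,\qquad\|\mathbb E^u_xF-\mathbb E_x^0F-\Gamma_F(x)u\|\le C\chi W(x)\|u\|^2 .$$

(b) There are functions $\psi_u:\mathbb R^d\to\mathbb H$ with $|\psi_u|_W\le C$, $|\psi_u-\psi_v|_W\le C\|u-v\|$ and
$$\mathbb E^u_x[\Xi_0+\psi_u(\theta_n)]=G(u)+\psi_u(x).$$

(c) $G$ is $C$-Lipschitz. There is a linear operator $A$ on $\mathbb H$ with $\|A\|\le C$ and $\|G(u)-G(0)-Au\|\le C\|u\|^2$.

**Lemma A.5 (Averaging).** Suppose an adapted forcing satisfies $\sum_{l=m}^{m+M-1}\|U_{l+1}-U_l\|_{L^8}\le C$ for all $m$. Then $N=w*(\Xi-G(U))$ satisfies
$$\|N_m\|_{L^4}\le CM^{-1/2},\qquad\|\mathbb EN_m\|\le C/M .$$
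The hypothesis holds for SRLD.

**Lemma A.6 (From the Force to the Law).** For SRLD and $m=\lfloor k/n\rfloor$,
$$\|\rho_k-\rho^\eta\|_W\le C(\varrho^m+\delta_m),\qquad\delta_m=\frac1M+\max_{l\le m}\big(\|\mathbb EU_l\|+\mathbb E\|U_l\|^2\big).$$

**Lemma A.7 (Window).** We have $|\hat h(\zeta)|\le\min(1,2h(0)/|\zeta|)$ for $\operatorname{Re}\zeta\ge0$. If also $|\operatorname{Im}\zeta|\le\pi M$, then $|\hat w(\zeta)-\hat h(\zeta)|\le CM^{-1/2}$.

**Lemma A.8 (Circle Criterion).** Let $\alpha\beta\le1$ and $\vartheta\in(0,1)$. Set
$$Q(x,y)=(1+\vartheta)\|y\|^2+\alpha\langle x,y\rangle,\qquad\tau=\frac{\vartheta}{6\alpha+16}.$$
Suppose that square-integrable $\mathbb H$-valued variables satisfy, for all $m\ge0$,
$$x_m=(w*y)_m+z_m,\qquad\|z_m\|_{L^2}\le\delta,\qquad\mathbb EQ(x_m,y_m)\le\tau\mathbb E\|x_m\|^2+\delta^2 .$$
If $M$ exceeds a constant, then $\sup_m\|x_m\|_{L^2}\le C\delta$.

The lemmas are proved in Section A.5, independently of Section A.4.

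### A.4 Proofs of the Main Theorems

#### A.4.1 Proof of Proposition 4.1

Start the frozen chain from $\nu_u$, and let $p_t$ be the density of $\theta(t)$. It is $c$-periodic in $t$. Put
$$S_t=\nabla\log(p_t/\rho^*),\qquad I_t=\int|S_t|^2p_t .$$

*Comparing the Stein discrepancy with $I_t$.* Choose $r>0$ so that every ball of radius $r$ has $\mathcal N(0,2tI)$-measure at most $\frac12$ for all $t\ge c$. By Lemma A.3(b), $\nu_u$ gives mass at least $\frac12$ to a fixed ball. Lemma A.3(a) and periodicity then give a constant $p>0$ such that $p_t$ has mass at least $p$ outside every ball of radius $r$. Thus, for a constant $\kappa\in[\frac12,1)$,
$$\sup_x\int K(x,y)p_t(y)\,dy\le1-p(1-e^{-r^2/\sigma})\le\kappa .$$
Integration by parts gives $\xi(p_t)=-\int K(y,\cdot)S_t(y)p_t(y)\,dy$. Since $K$ is nonnegative and symmetric,
$$\|\xi(p_t)\|^2=\iint K(x,y)\,S_t(x)\cdot S_t(y)\,p_t(x)p_t(y)\,dx\,dy\le\kappa I_t.\tag{4}$$

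*Entropy balance.* For $t\in(i\eta,(i+1)\eta)$,
$$\partial_tp_t=\Delta p_t-\nabla\cdot\big(p_t\,\mathbb E[b_i(\theta_i)\mid\theta(t)=\cdot\,]\big).$$
Here $p_t$ is a Gaussian convolution of a law with all moments. The flux therefore decays faster than any power, while $\log(p_t/\rho^*)$ and its gradient grow at most polynomially. We may differentiate and integrate by parts. By Lemma A.1(a), with $R_t=b_i(\theta_i)-b_i(\theta(t))$,
$$\frac d{dt}\mathrm{KL}(p_t\|\rho^*)=-I_t-\alpha\langle u_i,\xi(p_t)\rangle+\mathbb E[S_t(\theta(t))\cdot R_t].$$
The last term is at most $\frac{1-\kappa}2I_t+C\mathbb E|R_t|^2$. Define $\vartheta$ by $1+2\vartheta=\frac{1+\kappa}{2\kappa}$. Then (4) gives
$$\frac d{dt}\mathrm{KL}(p_t\|\rho^*)\le-(1+2\vartheta)\|\xi(p_t)\|^2-\alpha\langle u_i,\xi(p_t)\rangle+C\mathbb E|R_t|^2.\tag{5}$$

The relative entropy is finite and left-continuous at grid times, because of the Gaussian convolution in the preceding step. It also has no upward jump to their right. Indeed, $b_i$ is globally Lipschitz, so for small $s$ the map $x\mapsto x+sb_i(x)$ is bi-Lipschitz and changes differential entropy by $O(s)$. Adding independent noise cannot decrease differential entropy, and $\mathbb EV(\theta(t))$ is continuous. By periodicity, the right side of (5) therefore has nonnegative integral over $[0,c]$.

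*Discretization errors.* Write $u=v+v'$ with $v\in\mathcal C^n$ and $v'\in\mathbb B$. The numbers $s_i=\|v_i'\|$ satisfy $\eta\sum_is_i^2\le c$. Lemma A.1 gives
$$|b_i(x)|\le C(W(x)+s_i),\qquad|b_i(x)-b_i(y)|\le C(W(x)+W(y)+s_i)|x-y|.\tag{6}$$
Since $\eta s_i\le\sqrt{c\eta}$, we have $\|\theta(t)-\theta_i\|_{L^4}\le C\sqrt\eta$. Hence
$$\mathbb E|R_t|^2\le C\eta(1+s_i^2),\qquad\|\xi(p_t)-G(u)_i\|\le C\sqrt\eta .$$
The second bound implies $(1+2\vartheta)\|\xi(p_t)\|^2\ge(1+\vartheta)\|G(u)_i\|^2-C\eta$. Averaging (5) over $[0,c]$ proves the proposition. ∎

#### A.4.2 Proofs of Theorems 4.2 and 4.3

For all $m\ge0$,
$$U_m=(w*G(U))_m+z_m,\qquad\|z_m\|_{L^2}\le C(M^{-1/2}+\varepsilon_\eta),\quad\|\mathbb Ez_m\|\le C(M^{-1}+\varepsilon_\eta).\tag{7}$$
For $m\ge M$ this is Lemma A.5. For $m<M$ it follows from $U_m=0$ and $\|G(0)\|\le C\varepsilon_\eta$. Taking expectations and using Lemma A.4(c),
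$$\mathbb EU_m=(w*A\,\mathbb EU)_m+z'_m,\qquad\|z_m'\|\le C\Big(M^{-1}+\varepsilon_\eta+\max_{l\le m}\mathbb E\|U_l\|^2\Big).\tag{8}$$

**Arbitrary $\alpha$.** We have $w_j\le C/M$ and $\|G(u)\|\le C(\varepsilon_\eta+\|u\|)$. The discrete Gronwall inequality, applied to (7) and then to (8), gives
$$\mathbb E\|U_m\|^2+\|\mathbb EU_m\|\le Ce^{Cm/M}(M^{-1}+\varepsilon_\eta).$$
Lemma A.6 proves Theorem 4.3.

**The case $\alpha\beta\le1$.** We may assume that $M$ is large, since otherwise the moment bound suffices. Define $Q$ and $\tau$ as in Lemma A.8, with $\vartheta$ from Proposition 4.1. Put $t=\eta^{1/4}$.

For a unit vector $v\in\mathbb H$, we have $tv\in\mathcal U$ and $G(tv)=tAv+O(t^2)$. Proposition 4.1 gives $t^2Q(v,Av)\le Ct^3$. By homogeneity, for small $\eta$,
$$Q(v,Av)\le Ct\|v\|^2\le\tau\|v\|^2\qquad(v\in\mathbb H).\tag{9}$$
If $\|u\|\le t$, then $G(u)=Au+O(\varepsilon_\eta+t\|u\|)$, so (9) yields
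$$Q(u,G(u))\le C(t\|u\|^2+\varepsilon_\eta\|u\|+\varepsilon_\eta^2).$$
If $\|u\|\ge t$, the same bound follows directly from Proposition 4.1. Thus, for small $\eta$,
$$Q(u,G(u))\le\tau\|u\|^2+C\varepsilon_\eta^2\qquad(u\in\mathcal U).\tag{10}$$

Lemma A.8, applied to (7) and (10), gives $\sup_m\mathbb E\|U_m\|^2\le C(M^{-1}+\varepsilon_\eta^2)$. Applied to (8) and (9), it then gives $\sup_m\|\mathbb EU_m\|\le C(M^{-1}+\varepsilon_\eta)$. Lemma A.6 proves Theorem 4.2. ∎

#### A.4.3 Proof of Theorem 4.4

In this proof, $C$ **does not depend on $\sigma\ge1$**. Steps 1–4 apply Lemmas A.2–A.5 only with $\mathbb B$ in place of $\mathcal U$. Their proofs then use only parts (a) and (b) of Lemma A.1, so their constants are uniform in $\sigma\ge1$. We take $\sigma$ and $M$ large, and $\eta\le M^{-1/2}$. Spaces are complexified for spectral arguments.

**Step 1: Choice of the thinning time.** Since $\alpha\beta>1$, some $\omega>0$ satisfies $\alpha\operatorname{Re}\hat h(i\omega)<-1$. As $\hat h(s+i\omega)\to0$ when $s\to\infty$, there is $s>0$ with $\alpha\operatorname{Re}\hat h(s+i\omega)=-1$. Define
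$$\Omega=\alpha\int_0^1h(t)e^{-st}\sin(\omega t)\,dt,\qquad c=2\pi/\Omega .$$
To see that $\Omega>0$, extend $h$ by zero and pair each positive half-period of the sine with the next one. By construction, $\alpha\hat h(s+i\omega)=-1-i\Omega$. Let
$$\Sigma=\{0\}\cup\Big\{\frac{-\alpha}{1+il\Omega}:l\in\mathbb Z\Big\},\qquad\mathcal Z=\{\zeta:\operatorname{Re}\zeta>0,\ \mu\hat h(\zeta)=1\text{ for some }\mu\in\Sigma\}.$$
Then $s+i\omega\in\mathcal Z$. By Lemma A.7, $\mathcal Z$ is bounded and only the finitely many $\mu$ with $|\mu|\ge1$ contribute. Since $\hat h$ is entire and nonconstant, $\mathcal Z$ is finite.

Let $\Lambda=\max_{\zeta\in\mathcal Z}\operatorname{Re}\zeta$. Choose $0<\Lambda_-<\Lambda<\Lambda_+<2\Lambda_-$ so that no point of $\mathcal Z$ has real part $\Lambda_-$. Put $r_\pm=e^{\Lambda_\pm}$.

**Step 2: The linear response.** Let $K_0=K(0,\cdot)$, a unit vector in $H$. With indices modulo $n$, define
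$$(A^\circ u)_k=-\alpha\eta\sum_{l\ge1}(1-\eta)^{l-1}u_{k-l}(0)\,K_0 .$$
We claim that $\|A-A^\circ\|\le C\sigma^{-1/2}$.

For $u\in\mathbb B$, couple the frozen chain $\theta$ with the Langevin chain $\theta^0$, using the same noise and the same initial point of law $\rho^\eta$. Their difference satisfies
$$\Delta_k=\theta_k-\theta_k^0=\alpha\eta\sum_{l=1}^k(1-\eta)^{l-1}u_{k-l}(\theta_{k-l}),\qquad|\Delta_k|\le C\|u\|.$$
Replacing each $u_{k-l}(\theta_{k-l})$ by $u_{k-l}(0)$ changes $\mathbb E\Delta_k$ by at most $C\sigma^{-1/2}\|u\|$. Moreover,
$$\xi'(y)=-K(y,\cdot)-y\,\partial_yK(y,\cdot)+\partial_y^2K(y,\cdot),$$
where $\|\partial_yK(y,\cdot)\|^2=2/\sigma$ and $\|\partial^2_yK(y,\cdot)\|^2=12/\sigma^2$. Hence $\|\xi'(y)+K_0\|\le C\sigma^{-1/2}W(y)$, and
$$\big\|\mathbb E[\xi(\theta_k)-\xi(\theta_k^0)]+K_0\,\mathbb E\Delta_k\big\|\le C\sigma^{-1/2}\|u\|.$$
Letting $k\to\infty$ in each residue class gives $\|G(u)-G(0)-A^\circ u\|\le C\sigma^{-1/2}\|u\|$. Scaling $u$ to zero proves the claim.

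The operator $A^\circ$ is a circulant matrix tensored with an orthogonal projection, so it is normal. Its nonzero eigenvalues are simple and equal
$$\frac{-\alpha\eta}{e^{il\Omega\eta}-1+\eta},\qquad-n/2<l\le n/2 .$$
They are bounded by $C/(1+|l|)$ and tend to $-\alpha/(1+il\Omega)$ for fixed $l$. The spectrum of $A^\circ$ therefore converges to $\Sigma$ in Hausdorff distance as $\eta\to0$.

Consider the set $\{\operatorname{Re}\zeta=\Lambda_-\}\cup\{\operatorname{Re}\zeta\ge\Lambda_+\}$. By compactness and the decay of $\hat h$, the quantity $\min_{\mu\in\Sigma}|1-\mu\hat h(\zeta)|$ has a positive lower bound on it. Lemma A.7, the periodicity of $\hat w$ and normality bound $(I-\hat wA^\circ)^{-1}$ there. A Neumann series then gives
$$\|(I-\hat w(\zeta)A)^{-1}\|\le C\qquad\text{if }\operatorname{Re}\zeta=\Lambda_-\text{ or }\operatorname{Re}\zeta\ge\Lambda_+.\tag{11}$$

Next take $\mu\in\Sigma$ and $\zeta$ with $\mu\hat h(\zeta)=1$ and $\operatorname{Re}\zeta=\Lambda$. The Riesz projection of $A^\circ$ for a small circle around $\mu$ has rank one. For large $\sigma$ and $M$, so does that of $A$. Thus $A$ has an eigenvalue $\mu'$ as close to $\mu$ as we wish. Rouché's theorem gives $\zeta'$ with
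$$\mu'\hat w(\zeta')=1,\qquad\operatorname{Re}\zeta'>\Lambda_-.\tag{12}$$

**Step 3: Linear growth.** For a sequence $(x_m)$ in $\mathbb H$, let $x^{(t)}=(x_m)_{tM\le m<(t+1)M}$ be its $t$-th window. Let $|x^{(t)}|$ be the root mean square of the norms of its entries. The recursion $x_m=(w*Ax)_m$ for $m\ge M$ defines a linear map $\mathcal T:x^{(t)}\mapsto x^{(t+1)}$. We claim that $\gamma_t=\|\mathcal T^t\|$ satisfies
$$r_-^t\le\gamma_t\le Cr_+^t,\qquad\gamma_s\le Cr_-^{s-t}\gamma_t\quad(s\le t).\tag{13}$$

By (12), $e^{\zeta'm/M}$ times an eigenvector of $A$ solves the recursion. This proves the lower bound.

For any solution $x$, the sequence $y=x-w*Ax$ is supported in window $0$, and $|y^{(0)}|\le C|x^{(0)}|$. Write $\hat x(\zeta)=\sum_mx_me^{-\zeta m/M}$. For large $\operatorname{Re}\zeta$ we have $\hat x=(I-\hat wA)^{-1}\hat y$. By (11), the right side is analytic in $e^{-\zeta/M}$ near the closed disc of radius $e^{-\Lambda_+/M}$. Parseval's identity on its boundary gives $\gamma_t\le Cr_+^t$.

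Now set $x$ to zero after window $t$. Then $y$ is supported in windows $0$ and $t+1$, with $|y^{(t+1)}|\le C|x^{(t)}|$. Both transforms are finite sums. Parseval's identity on $\operatorname{Re}\zeta=\Lambda_-$ and (11) give
$$r_-^{-s}|x^{(s)}|\le C\big(|x^{(0)}|+r_-^{-t}|x^{(t)}|\big)\qquad(s\le t).$$
Since $r_-^{-t}\gamma_t\ge1$, this proves the last part of (13).

We also record a consequence of Gronwall's inequality. If $\|x_m\|\le C(w*\|x\|)_m+\|z_m\|$ throughout window $t\ge1$, then throughout that window
$$\|x_m\|\le C\big(|x^{(t-1)}|+|z^{(t)}|\big)+\|z_m\|.\tag{14}$$
To obtain it, apply the inequality to the partial sums $M^{-1}\sum_{(t-1)M\le l<m}\|x_l\|$.

**Step 4: The force becomes large at a deterministic time.** We will fix a large $R$ and a small $\delta$. Once $M$ is large in terms of them, the constants $C$ below do not depend on them.

Let $T$ be the first integer with $\gamma_T\ge\delta\sqrt M/R$. By (13) and $\gamma_T\le\gamma_1\gamma_{T-1}$,
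$$1\le T\le C\log M,\qquad\gamma_T\le C\delta\sqrt M/R .$$
Choose a real window $x$ with $|x|=1$ and $|\mathcal T^{T+1}x|\ge\gamma_{T+1}/2\ge\gamma_T/C$. Put $v=\chi\mathcal Tx$, where $\chi=\delta/|\mathcal T^{T+1}x|\le CR/\sqrt M$. Then
$$|\mathcal T^Tv|=\delta,\qquad|\mathcal T^tv|\le C\delta r_-^{t-T}\quad(t\le T).$$
By (14), every entry of $v$ has norm at most $C\chi$. By (2), consecutive entries differ by at most $C\chi/M$. For large $M$ we have $C\chi\le1$.

Let $\Pi$ be the projection onto $\mathbb B$. Let $\mathbb Q_v$ be the law of the chain with forcing $U_m=\Pi Y_m$, where
$$Y_m=v_m\quad(m<M),\qquad Y_m=(w*\Xi)_m\quad(m\ge M).$$
This forcing satisfies the hypothesis of Lemma A.5. Its variation in the first window is at most $1$, its jump at $m=M$ is at most $2$, and its later increments are $O(1/M)$ in $L^8$ by (2). Since $\|G(0)\|\le C\eta\le CM^{-1/2}$, we obtain
$$Y_m=(w*\bar G(Y))_m+z_m,\qquad\|z_m\|_{L^4}\le CM^{-1/2}\qquad(m\ge M).$$
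Here $\bar G(y)=G(\Pi y)-G(0)$ satisfies $\|\bar G(y)\|\le C\|y\|$ and $\|\bar G(y)-Ay\|\le C\|y\|^2$ on all of $\mathbb H$.

By Markov's inequality and a union bound, the following hold together with $\mathbb Q_v$-probability at least $\frac12$:
$$\|z_m\|\le\tfrac12\quad(M\le m<(T+1)M),\qquad|z^{(t)}|\le CtM^{-1/2}\quad(1\le t\le T).$$
We work on this event. By (14), $|Y^{(t)}|\le C(|Y^{(t-1)}|+|z^{(t)}|)$. Applying (14) to the difference between $Y$ and the linear continuation of $Y^{(t-1)}$ then gives
$$|Y^{(t)}-\mathcal TY^{(t-1)}|\le C\big(|z^{(t)}|+|Y^{(t-1)}|^2\big).$$

We show by induction that $|Y^{(t)}-\mathcal T^tv|\le\frac\delta2r_-^{t-T}$ for $t\le T$. This is clear for $t=0$. If it holds before $t$, then
$$|Y^{(t)}-\mathcal T^tv|\le C\sum_{s=1}^t\gamma_{t-s}\big(sM^{-1/2}+\delta^2r_-^{2(s-T)}\big)\le C(R^{-1}+\delta)\,\delta r_-^{t-T}.$$
For the first term we used $\gamma_{t-s}\le Cr_-^{t-s-T}\gamma_T$. For the second we used $\gamma_{t-s}\le Cr_+^{t-s}$ and $r_+<r_-^2$. The induction closes for large $R$ and small $\delta$.

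After decreasing $\delta$ if necessary, (14) gives $\|Y_m\|\le C\delta+\frac12\le1$. Thus the path event
$$\mathcal E=\Big\{\max_{M\le m<(T+1)M}\|(w*\Xi)_m\|\le1,\quad|(w*\Xi)^{(T)}|\ge\delta/2\Big\}$$
has $\mathbb Q_v(\mathcal E)\ge\frac12$.

The transition laws of $\mathbb Q_v$ and $\mathbb Q_0$ differ only during the first $Mn$ steps, so
$$\mathrm{KL}(\mathbb Q_v\|\mathbb Q_0)\le\tfrac14\alpha^2cM|v|^2\le CR^2 .$$
By (3), $\mathbb Q_0(\mathcal E)\ge\frac14e^{-CR^2}$. The projection is inactive on $\mathcal E$, so SRLD gives $\mathcal E$ the same probability as $\mathbb Q_0$. Therefore SRLD satisfies
$$\max_{k<(T+1)Mn}\mathbb E\|u_k\|^2\ge\delta_1,\tag{15}$$
with $\delta_1>0$ independent of $\sigma$, $M$ and $\eta$.

**Step 5: A large force changes the law.** Fix a large $\sigma$. Suppose that along some sequence with $M\to\infty$ and $\eta\le M^{-1/2}$,
$$\max_{k<(T+1)Mn}\mathbb D_{\rm BL}[\rho_k,\rho^*]\to0 .$$
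For this fixed $\sigma$, Lemma A.2 bounds the sixth moments. By uniform integrability, $\mathbb E\theta_k^2=1+o(1)$ and eventually $\mathbb E\theta_k^4\le4$. These estimates, and those below, are uniform over $k<(T+1)Mn$.

Let $\theta^0$ be the Langevin chain with the same initial point and noise. It is centered Gaussian with variance $1+O(\eta)$. Put $\Delta_k=\theta_k-\theta^0_k$ and $\phi_k=\mathbb E[\theta_k^0\Delta_k]$. Then $\phi_0=0$ and
$$\phi_{k+1}=(1-\eta)^2\phi_k+\alpha\eta(1-\eta)\,\mathbb E[\theta_k^0u_k(\theta_k)].$$
For $k\ge Mn$ and $j\le M$, we use
$$|\xi(y)(x)+y|\le\frac{|y||x-y|^2+2|x-y|}{\sigma},\qquad|\mathbb E[\theta_k^0\theta_{k-jn}]|=(1-\eta)^{jn}\,|\mathbb E[\theta^0_{k-jn}\theta_{k-jn}]|\le Ce^{-jc}.$$
Together with Hölder's inequality and (2), these give $|\mathbb E[\theta_k^0u_k(\theta_k)]|\le C(\sigma^{-1}+M^{-1})$. The recursion gives the same bound for $|\phi_k|$. Hence
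$$\mathbb E\Delta_k^2=\mathbb E\theta_k^2-\mathbb E(\theta_k^0)^2-2\phi_k\le C/\sigma+o(1).$$
Also $\|\xi(y)+yK_0\|\le\sqrt{2/\sigma}\,(1+y^2)$, and $\mathbb E(\sum_jw_j\theta^0_{k-jn})^2\le C/M$. It follows that
$$\|u_k\|_{L^2}\le CM^{-1/2}+\max_{l\le k}\|\Delta_l\|_{L^2}+C\sigma^{-1/2}\le C\sigma^{-1/2}+o(1).$$
For sufficiently large $\sigma$, this contradicts (15).

Thus there is $\delta_0>0$ such that, for all large $M$, some $k$ with $k\eta\le CM\log M$ has $\mathbb D_{\rm BL}[\rho_k,\rho^*]\ge\delta_0$. This $k$ exceeds $Mn$, because $\rho_k=\mathcal N(0,1+O(\eta))$ until then. Since $\varepsilon_\eta\le CM^{-1/2}$, Theorem 4.3 forces $k\eta$ to be at least a constant multiple of $M\log M$. ∎

#### A.4.4 Proof of Corollary 4.5

Theorems 4.2 and 4.3 give the convergence statements when $\rho_0$ has bounded support. For general $\rho_0$, conditioning on $|\theta_0|\le R$ changes the law of the entire path by at most $\rho_0(|x|>R)$ in total variation. Letting $R\to\infty$ removes the restriction. Theorem 4.4 gives the converse. ∎

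### A.5 Proofs of the Technical Lemmas

**Proof of Lemma A.1.** We have $\|K(x,\cdot)\|=1$ and $\|K(x,\cdot)-K(y,\cdot)\|^2\le2|x-y|^2/\sigma$. The first and second derivatives of $y\mapsto K(y,\cdot)$ have norms $O(\sigma^{-1/2})$ and $O(\sigma^{-1})$. The reproducing property and Assumption 2 give (a) and (b). For (c), write
$$\xi(y)(x)=-K(x,y)\nabla V(x)+K(x,y)\Big[\nabla V(x)-\nabla V(y)+\frac2\sigma(x-y)\Big].$$
The second term is bounded, and $-K(x,y)\,x\cdot\nabla V(x)\le L$. To bound the derivative, use $|\nabla V(y)|\le C(W(x)+|x-y|)$ and the boundedness of $K(x,y)|x-y|^p$ for each $p\ge0$. ∎

**Proof of Lemma A.2.** Write $u=v+v'$ with $v\in\mathcal C^n$ and $v'\in\mathbb B$. Put $s_i=\|v_i'\|$ and $\ell_i=\eta(1+s_i^2)$, so that $\sum_i\ell_i\le2c$. Lemma A.1 gives (6) and
$$x\cdot b_i(x)\le-\tfrac a2|x|^2+C(1+s_i^2).$$
For small $\eta$, it follows that $|x+\eta b_i(x)|^2\le(1-a\eta/2)|x|^2+C\ell_i$. Raising this to the power $p/2$ and expanding the Gaussian moments,
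$$\mathbb E|\theta_{i+1}|^p\le(1-a\eta/2)\,\mathbb E|\theta_i|^p+C_p\ell_i\big(1+\mathbb E|\theta_i|^{p-2}\big).$$
Induction on $p$ gives $\mathbb E^u_x|\theta_i|^p\le e^{-ai\eta/2}|x|^p+C_p(1+|x|^{p-2})$ for $i\le n$. The first two claims follow by Young's inequality. The last follows by conditioning on successive blocks. ∎

**Proof of Lemma A.3.** (a) Compare the chain with $y(s)=(1-s/t)x+\sqrt2B_s$, whose endpoint has law $\mathcal N(0,2tI)$. Observe both at times $t_j$, consisting of the grid points in $[0,t)$ and $t$ itself. The relative entropy of $y$ with respect to the chain is
$$\frac14\sum_j(t_{j+1}-t_j)\,\mathbb E|b_j(y(t_j))+x/t|^2\le CW(x)^2$$
by (6). Now apply (3).

(b) We follow the proof of Harris' theorem in [16]. By Lemma A.2, $\mathbb E^u_x|\theta_n|\le q|x|+C_0$. Set $R=4C_0/(1-q)$. For every set, either it or its complement satisfies the hypothesis of (a). Hence there is a constant $p>0$ such that
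$$|P_u(x,S)-P_u(y,S)|\le1-p\qquad\text{whenever }s:=|x|+|y|\le R .$$
Let $\epsilon=p/(4C_0)$, and use the metric $\mathbf 1_{x\ne y}(1+\epsilon|x|+\epsilon|y|)$. After a maximal coupling, the expected distance is at most $1-p/2+\epsilon qs$ if $s\le R$. It is at most $1+\epsilon s(1+q)/2$ if $s>R$.

Both bounds are at most $\varrho(1+\epsilon s)$ for a constant $\varrho<1$. The associated transport distance is equivalent to $\|\cdot\|_W$, so the contraction principle gives $\nu_u$ and the stated convergence. The moment bounds follow from Lemma A.2.

(c) By uniqueness, $\nu_0$ is invariant under one Langevin step, so $\nu_0=\rho^\eta$. Stein's identity and Lemma A.1(b) give $\|G(0)\|\le C\varepsilon_\eta$. Since $\rho^*-\rho^\eta=(\rho^*-\rho^*P_0)Z_0$,
$$\varepsilon_\eta\le C\|\rho^*P_0-\rho^*\|_W\le C\,\mathrm{KL}(\rho^*P_0\|\rho^*)^{1/2}.$$
The last step uses Cauchy–Schwarz, the second moment bounds, and the bound of the squared Hellinger distance by relative entropy. As in [17], Girsanov's theorem bounds this entropy by
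$$\frac14\int_0^c\mathbb E|\nabla V(\theta(t))-\nabla V(\theta_{\lfloor t/\eta\rfloor})|^2dt\le C\eta .$$

For the sharper bound we use [18, Theorem 1]. It concerns a dissipative Lipschitz drift with Lipschitz Jacobian, and an initial density whose negative logarithm grows at most quadratically. It states that, at a fixed time, the relative entropy of the Euler law with respect to the diffusion law is $O(\eta^2)$. We apply it with initial density $\rho^*$. ∎

**Proof of Lemma A.4.** (a) Put $f=u-v$, and consider the forces $v+tf\in\mathcal U$ for $t\in[0,1]$. The derivative in $t$ of the log-density of the path is
$$S=\alpha\sqrt{\eta/2}\sum_{i<n}f_i(\theta_i)\cdot e_i,$$
where the $e_i$ are the innovations under $v+tf$. The second derivative has absolute value at most $\alpha^2c\|f\|^2/2$. The conditional variances of the Gaussian martingale $S$ sum to at most the same number, so $\|S\|_{L^4}\le C\|f\|$.

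The likelihood ratios have all moments, so we may differentiate under the expectation. By Cauchy–Schwarz, the $j$-th derivative of $\mathbb E_x^{v+tf}F$ has norm at most $C\chi W(x)\|f\|^j$ for $j=1,2$. Taylor's formula proves (a), with $\Gamma_F(x)f=\mathbb E^0_x[FS]$.

(b) Let $f_u(x)=\mathbb E_x^u\Xi_0$ and $\psi_u=Z_uf_u-(Z_uf_u)(0)$. Then $(I-P_u)\psi_u=f_u-G(u)$ and $|\psi_u|_W\le C$. Put $F_v=\Xi_0+\psi_v(\theta_n)$ and $r(x)=\mathbb E_x^uF_v-\mathbb E^v_xF_v$. By (a), $|r|_W\le C\|u-v\|$. Also
$$(I-P_u)(\psi_u-\psi_v)=r+G(v)-G(u).\tag{16}$$
Hence $\psi_u-\psi_v=Z_ur-(Z_ur)(0)$, which proves (b).

(c) Integrating (16) against $\nu_u$ gives $G(u)-G(v)=\nu_u(r)$, so $G$ is Lipschitz. Similarly, $\nu_u-\nu_0=\nu_u(P_u-P_0)Z_0$ gives $\|\nu_u-\nu_0\|_W\le C\|u\|$. For $v=0$, replacing $\nu_u(r)$ by $\nu_0(r)$ therefore costs $O(\|u\|^2)$. Part (a) proves the expansion, with $A=\int\Gamma_{F_0}\,d\nu_0$. ∎

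**Proof of Lemma A.5.** By Lemma A.4(b),
$$\Xi_m-G(U_m)=D_m+\big[\psi_{U_m}(X_m)-\psi_{U_{m+1}}(X_{m+1})\big]+(\psi_{U_{m+1}}-\psi_{U_m})(X_{m+1}),$$
where $D_m$ is $\Xi_m+\psi_{U_m}(X_{m+1})$ minus its conditional expectation given $\mathcal F_m$. The $D_m$ are martingale differences bounded in $L^4$. So $(w*D)_m$ has mean zero, and Burkholder's inequality in Hilbert space bounds its $L^4$ norm by $C(\sum w_j^2)^{1/2}\le CM^{-1/2}$.

The bracket contributes $O(1/M)$ in $L^4$, by summation by parts and (2). The last term has $L^4$ norm at most $C\|U_{m+1}-U_m\|_{L^8}\|W(X_{m+1})\|_{L^8}$. It therefore also contributes $O(1/M)$.

For SRLD, (2) and Lemma A.2 give
$$\|\hat U_m\|_{L^8}\le C,\qquad\|\hat U_{m+1}-\hat U_m\|_{L^8}\le C/M.\tag{17}$$
Since $U_m=\mathbf 1_{m\ge M}\hat U_m$, the hypothesis holds. ∎

**Proof of Lemma A.6.** Throughout, $l\le m$.

*A weighted moment.* Let $s_l=\big\||X_l|\,\hat U_l\big\|_{L^2}$, so $s_0=0$. Since $\hat U_l$ is $\mathcal F_l$-measurable, Lemma A.2 and (17) give
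$$s_{l+1}\le qs_l+C\|\hat U_l\|_{L^2}+C/M .$$
Also $\|\hat U_{l-j}\|_{L^2}\le\|\hat U_l\|_{L^2}+Cj/M$. Iterating gives $s_l\le C(\|\hat U_l\|_{L^2}+1/M)$. As $U_l$ equals $0$ for $l<M$ and $\hat U_l$ otherwise,
$$\mathbb E[W(X_l)\|U_l\|^2]\le C\delta_m.\tag{18}$$

*Decorrelation.* We claim that, for $\Gamma:\mathbb R^d\to\mathbb H$ with $|\Gamma|_W\le1$,
$$|\mathbb E\langle\Gamma(X_l),U_l\rangle|\le C\delta_m.\tag{19}$$
We may assume $l\ge M$. Put $\Gamma_j=P_0^j\Gamma-\rho^\eta(\Gamma)$, so that $|\Gamma_j|_W\le C\varrho^j$. Let $a_r=\mathbb E\langle\Gamma_{l-r}(X_r),\hat U_r\rangle$. Then $a_0=0$ and
$$a_{r+1}-a_r=\mathbb E\langle\Gamma_{l-r-1}(X_{r+1}),\hat U_{r+1}-\hat U_r\rangle+\mathbb E\langle(P_{U_r}-P_0)\Gamma_{l-r-1}(X_r),\hat U_r\rangle .$$
The first term is $O(\varrho^{l-r}/M)$ by (17). The second vanishes for $r<M$. Otherwise it is $O(\varrho^{l-r}\delta_m)$, by Lemma A.4(a) and (18). Thus $|a_l|\le C\delta_m$. Adding $\langle\rho^\eta(\Gamma),\mathbb EU_l\rangle$ proves (19).

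*Comparison with Langevin dynamics.* Write $k=mn+i$, and take a real function $f$ with $|f|\le W$. Define
$$F_m=f(\theta_i)-\rho^\eta(f),\qquad\varphi(x)=\mathbb E_x^0F_m,\qquad F_l=(P_0^{m-1-l}\varphi)(\theta_n)\quad(l<m).$$
Since $\rho^\eta(\varphi)=0$, each $F_l$ has size $C\varrho^{m-l}$. Telescoping over the blocks gives
$$\rho_k(f)-\rho^\eta(f)=\mathbb E\,P_0^m\varphi(X_0)+\sum_{l=0}^m\mathbb E\big[\mathbb E^{U_l}_{X_l}F_l-\mathbb E^0_{X_l}F_l\big].$$
The first term is $O(\varrho^m)$. Expand each summand by Lemma A.4(a). Its linear part is $O(\varrho^{m-l}\delta_m)$ by (19), and so is its remainder by (18). Summing and taking the supremum over $f$ proves the lemma. ∎

**Proof of Lemma A.7.** Integration by parts and the monotonicity of $h$ give the bound on $\hat h$. On the stated half-strip, summation by parts gives
$$|\hat w(\zeta)|\le\frac{2w_1}{|1-e^{-\zeta/M}|}\le\frac C{\min(|\zeta|,M)} .$$
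These two bounds prove the claim for $|\zeta|\ge\sqrt M$. For smaller $|\zeta|$, use $|\hat w(\zeta)-\hat h(\zeta)|\le|\zeta|/M$. ∎

**Proof of Lemma A.8.** Fix $N$. For $0\le m\le N$, put $\tilde y_m=e^{\tau(m-N)/M}y_m$, and set $\tilde y_m=0$ otherwise. Define $\tilde x$ and $\tilde z$ in the same way, and let $\tilde w_j=e^{\tau j/M}w_j$. Then $\tilde x=\tilde w*\tilde y+\tilde z$ on $[0,N]$, and $\sum_j|\tilde w_j-w_j|\le2\tau$.

Use the norm $\|\tilde y\|_*^2=M^{-1}\sum_m\mathbb E\|\tilde y_m\|^2$. For large $M$, Lemma A.7 gives $\operatorname{Re}\hat w(i\omega)\ge-\beta-\tau$ for all $\omega$. Plancherel's identity and Young's convolution inequality give
$$\langle\tilde w*\tilde y,\tilde y\rangle_*\ge-(\beta+3\tau)\|\tilde y\|_*^2,\qquad\|\tilde x\|_*^2\le8\|\tilde y\|_*^2+2\|\tilde z\|_*^2 .$$
Also $\|\tilde z\|_*\le C\delta$. Summing the hypothesis on $Q$ with weights $M^{-1}e^{2\tau(m-N)/M}$ yields
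$$\big(1+\vartheta-\alpha\beta-(3\alpha+8)\tau\big)\|\tilde y\|_*^2\le C\delta\|\tilde y\|_*+C\delta^2 .$$
The coefficient on the left is at least $\vartheta/2$, so $\|\tilde y\|_*\le C\delta$. Finally,
$$\mathbb E\|x_N\|^2\le2\sum_{j\le\min(N,M)}w_j\,\mathbb E\|y_{N-j}\|^2+2\delta^2\le C\|\tilde y\|_*^2+2\delta^2\le C\delta^2,$$
with $C$ independent of $N$. ∎
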